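# Uniformly Convex Targets without Resolvents or $p$-Harmonic Maps

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kuwae obtained $p$-harmonic maps, $p\ge2$, as limits of resolvents of the Cheeger energy, for complete $p$-uniformly convex targets that also satisfy Busemann's convexity condition. We show that this condition can be omitted only when the exponent and the convexity parameter both equal $2$, that is, for CAT(0)-spaces. For every smooth bounded domain in $\mathbb R^m$, $m\ge2$, we construct an infinite dimensional target in which harmonic maps and resolvents fail to exist, a finite dimensional target with a bounded resolvent flow that does not converge, and targets whose sets of harmonic maps with fixed boundary values realize all Polish spaces. The targets are smooth Riemannian manifolds. Their parameter can be the largest possible one for any given $p>2$, and arbitrarily close to the largest one for $p=2$.

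**Keywords:** $p$-uniformly convex space; Busemann convexity; resolvent; Cheeger's energy; $p$-harmonic map; Plateau problem; Jacobi field

**MSC:** Primary 58E20; Secondary 53C23, 53C20, 49J45

## 1 Introduction

The Dirichlet problem for harmonic maps into complete CAT(0)-spaces was solved by Korevaar–Schoen [7] and Jost [4] without any compactness of the target. Two convexity properties are involved. One is the uniform convexity of the squared distance from a point. The other is Busemann's condition, the convexity of the distance between two geodesics. Ohta [10, 11] studied the problem for the energy introduced by Cheeger [1], and treated the two kinds of convexity as separate hypotheses.

Kuwae [8, Theorem 5.22] considered complete targets that satisfy Busemann's condition and are $p$-uniformly convex with a parameter $k\in\,]0,c_p]$, where $p\ge2$ and $c_p=8/2^p$. He proved that
$$u\mapsto \mathsf{Ch}(u)+\frac1{p\tau^{p-1}}d_{L^p}^p(u,u_0)$$
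has a unique minimizer $J_\tau(u_0)$ with given boundary values. Under a Poincaré inequality, this resolvent converges to a $p$-harmonic map as $\tau\to\infty$. Here and below, *harmonic* means energy minimizing.

For $p=k=2$, uniform convexity implies Busemann's condition. One may therefore hope that uniform convexity alone suffices, at least when $k$ is close to $c_p$. Existence is particularly plausible. Guo–Wenger [3, Theorems 1.2 and 1.4] solved the Plateau and Dirichlet problems in every complete space that is a $1$-Lipschitz retract of one of its ultra-completions. That class contains all proper spaces, all complete CAT(0)-spaces and all uniformly convex Banach spaces.

We prove that the hope fails for every pair $(p,k)\ne(2,2)$ (Corollary 6.2). Our targets are smooth Riemannian metrics on Hilbert spaces. Given $\varepsilon>0$, they are $p$-uniformly convex with parameter $\min\{c_p,2-\varepsilon\}$ for all $p\ge2$, and satisfy Busemann's inequality up to the factor $1+\varepsilon$. On any smooth bounded domain in $\mathbb R^m$, $m\ge2$, we obtain three examples with smooth data.

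- In an infinite dimensional target, there is no $p$-harmonic map for any $p\ge2$. The resolvent does not exist for any $\tau>0$ when $p>2$, nor for any $\tau$ above an arbitrarily prescribed positive threshold when $p=2$. Plateau's problem is also unsolvable in such a target (Theorem 4.3).
- The set of $p$-harmonic maps can be homeomorphic to any prescribed Polish space (Theorem 5.5).
- In a finite dimensional target, harmonic maps and resolvents exist and the resolvents are bounded, but no choice of resolvents converges as $\tau\to\infty$ (Theorem 6.1).

The closest earlier examples known to us are the following. Kendall's propeller [6] shows that uniqueness of geodesics does not provide the jointly convex functions used in uniqueness proofs for harmonic maps. Guo–Wenger [3, Example 5.3] give a complete space with a quadratic isoperimetric inequality in which Plateau's problem is unsolvable. We know of no earlier uniformly convex target in which existence or convergence fails.

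The idea of allowing positive curvature in a region where geodesics spend little time goes back to Gulliver's manifolds without focal points [2]. We put the curvature in a thin tube around a flat minimal submanifold whose second fundamental form is nonzero in every direction. Every geodesic leaves the tube quickly, while a harmonic map can lie entirely inside it.

Section 2 contains the definitions and Section 3 constructs the targets. Sections 4, 5 and 6 give the three examples.

## 2 Uniformly convex targets and Cheeger's energy

Throughout, $p\in[2,+\infty[$, $\varepsilon\in\,]0,1/2]$ and $m\ge2$. The set $U\subset\mathbb R^m$ is bounded, open and connected, with smooth boundary and Lebesgue measure $|U|$.

**Definition 2.1** ($p$-uniform convexity, see [9])**.** A geodesic space $(Y,d)$ is *$p$-uniformly convex with parameter $k>0$* if
$$d^p(z,\gamma_t)\le(1-t)d^p(z,\gamma_0)+td^p(z,\gamma_1)-\frac k2t(1-t)d^p(\gamma_0,\gamma_1)\tag{2.2}$$
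for all $z\in Y$, $t\in[0,1]$ and all minimal geodesics $\gamma:[0,1]\to Y$ of constant speed.

Taking $t=1/2$ and $z=\gamma_{1/2}$ gives $k\le c_p:=8/2^p$, unless $Y$ is a point. The case $p=k=2$ is the CAT(0) condition.

**Definition 2.3** ($\varepsilon$-target)**.** Let $H$ be a separable real Hilbert space, possibly finite dimensional. Let $g$ be a smooth Riemannian metric on $H$ with length distance $d$. We call $Y=(H,g)$ an *$\varepsilon$-target* if:

- **(T1)** $(1-\varepsilon)|v|^2\le g_z(v,v)\le(1+\varepsilon)|v|^2$ for all $z,v\in H$;
- **(T2)** $Y$ is uniquely geodesic and, for every $p\ge2$, is $p$-uniformly convex with parameter $\min\{c_p,2-\varepsilon\}$;
- **(T3)** any two geodesics $\gamma,\tilde\gamma:[0,1]\to Y$ satisfy
$$d(\gamma_t,\tilde\gamma_t)\le(1+\varepsilon)\{(1-t)d(\gamma_0,\tilde\gamma_0)+td(\gamma_1,\tilde\gamma_1)\}.$$

By (T1), an $\varepsilon$-target is complete and separable.

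**Definition 2.4** (Harmonic maps and resolvents, see [8, Section 5])**.** For $u\in L^p(U,Y)$, let $\mathsf{Ch}(u)$ be the infimum of $\liminf_i\|G_i\|_p^p$ over all sequences $u_i\to u$ in $L^p$ and upper gradients $G_i$ of $u_i$. For $\phi$ of finite energy, $H^{1,p}_\phi(U,Y)$ consists of the maps $u$ of finite energy with $d(u,\phi)\in W_0^{1,p}(U)$.

We write $\mathcal H_p(\phi)$ for the set of minimizers of $\mathsf{Ch}$ in this class. For $u_0\in L^p(U,Y)$ and $\tau>0$, we write $\mathcal J_\tau(u_0)$ for the set of minimizers, in the same class, of
$$\mathcal F_\tau(u):=\mathsf{Ch}(u)+\frac1{p\tau^{p-1}}d^p_{L^p}(u,u_0).\tag{2.5}$$

The following identification is standard.

**Lemma 2.6** (Formula for the energy)**.** *Suppose that $Y=(H,g)$ satisfies* (T1). *Then the maps of finite energy are those of $W^{1,p}(U;H)$, we have $H^{1,p}_\phi(U,Y)=\phi+W_0^{1,p}(U;H)$, and*
$$\mathsf{Ch}(u)=\int_U\|Du\|_g^p\,dx,\qquad \|Du\|_g^2:=\max_{|e|=1}g_u(\partial_eu,\partial_eu).$$

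*Proof.* Denote the integral by $I(u)$. It is continuous on $W^{1,p}$, and $\|Du\|_g$ is an upper gradient when $u$ is smooth. Approximation gives $\mathsf{Ch}\le I$.

Conversely, let $u_i\to u$ in $L^p$, with upper gradients $G_i$ bounded in $L^p$. Absolute continuity on almost all lines, in a countable dense set of directions, gives $u_i\in W^{1,p}$ and $\|Du_i\|_g\le G_i$ a.e. Along a subsequence, $u_i\to u$ a.e. and weakly in $W^{1,p}$. Then $g_{u_i}^{1/2}Du_i\to g_u^{1/2}Du$ weakly in $L^p$. Convexity of the operator norm yields $I\le\mathsf{Ch}$.

Finally, $d(u,\phi)$ and $|u-\phi|$ are comparable Sobolev functions, so one has zero trace exactly when the other does. □

In particular, $\mathsf{Ch}$ is lower semicontinuous in $L^p$. If $\dim H<\infty$, Rellich's theorem shows that $\mathcal H_p(\phi)$ and $\mathcal J_\tau(u_0)$ are nonempty.

## 3 Construction of uniformly convex targets

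### 3.1 A criterion in terms of Jacobi fields

Set $\mu:=\varepsilon/4$ and $\theta:=(1+\mu)^{-1/2}$.

**Proposition 3.1** (Almost convex Jacobi fields)**.** *Let $Y$ be a complete simply connected Riemannian manifold of finite dimension at least two. Suppose that, for every nonzero normal Jacobi field $J$ along a unit speed geodesic with $J(0)=0$, the function $j=|J|$ is positive on $]0,+\infty[$ and*
$$j'(t)\ge\theta j'(s)\qquad\text{for }0\le s\le t.\tag{3.2}$$
*Then $Y$ satisfies* (T2) *and* (T3).

*Proof.* There are no conjugate points, so each $\exp_x$ is a diffeomorphism. Integrating (3.2), we obtain
$$\theta tj'(0)\le j(t)\le\frac{tj'(t)}\theta,\qquad \frac{j(s)}s\le\frac{j(t)}{\theta t}\quad(0<s\le t).\tag{3.3}$$
By the last inequality and the Gauss lemma, $\exp_xv\mapsto\exp_x(tv)$ is $t/\theta$-Lipschitz for $t\in[0,1]$. Comparing $\gamma$ and $\tilde\gamma$ with the geodesic from $\gamma_0$ to $\tilde\gamma_1$ gives (T3).

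By the first inequality in (3.3), the map $\exp_xv\mapsto(\theta v,\sqrt{1-\theta^2}\,|v|)$ is $1$-Lipschitz into $T_xY\times\mathbb R$. Hence, if two sides of a triangle have lengths $a,\ell$ and enclose the angle $\alpha$, the third side $b$ satisfies
$$b^2\ge(a-\ell)^2+2\theta^2a\ell(1-\cos\alpha).\tag{3.4}$$

Let $\gamma$ be a unit speed geodesic and $\rho(s):=d(z,\gamma_s)$. Put $\nu:=p-2$ and $k:=\min\{c_p,2-\varepsilon\}$, so that $k/2=\min\{2^{-\nu},1-2\mu\}$. We claim that
$$(\rho^p)'(s+\ell)-(\rho^p)'(s)\ge\frac{pk}2\ell^{p-1}\qquad(\ell>0).\tag{3.5}$$
The hypothesis is scale invariant, so we may take $s=0$ and $\ell=1$. By continuity we may assume that $z$ is not on $\gamma$. Set $a:=\rho(0)$, $b:=\rho(1)$ and $w:=a+b\ge1$. Let $p\Delta$ be the left side of (3.5).

Suppose first that $w\ge3$. Then $\rho\ge(w-1)/2\ge1$ on $[0,1]$. The second inequality in (3.3) gives $\rho\rho''\ge\theta(1-\rho'^2)$. Thus
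$$\frac1p(\rho^p)''=\rho^\nu\{(p-1)\rho'^2+\rho\rho''\}\ge\theta\ge1-2\mu,$$
and $\Delta\ge k/2$.

Suppose next that $w\le3$. Let $\alpha_0,\alpha_1$ be the angles of the triangle $z\gamma_0\gamma_1$ at $\gamma_0,\gamma_1$. By the first variation formula,
$$\Delta=a^{\nu+1}\cos\alpha_0+b^{\nu+1}\cos\alpha_1.$$
From (3.4),
$$2a\cos\alpha_0\ge1+a^2-b^2-\mu(w-1)(1+b-a),$$
and the symmetric inequality holds for $\alpha_1$. Put
$$N:=(b^\nu-a^\nu)(b-a)\ge0,\qquad \Phi:=\frac{a^\nu+b^\nu+wN}2.$$
Then
$$\Delta\ge\Phi-\frac\mu2(w-1)(a^\nu+b^\nu-N)\ge(1-\mu(w-1))\Phi.$$
Since $w\ge1$, we also have
$$\Phi\ge\frac{a^\nu+b^\nu}2+\frac N{2w}=\frac{a^{\nu+1}+b^{\nu+1}}w\ge\Big(\frac w2\Big)^\nu.$$
The function $(1-\mu(w-1))(w/2)^\nu$ is log-concave on $[1,3]$ and is at least $k/2$ at both endpoints. This proves (3.5).

Finally, for $L>0$ and $t\in[0,1]$,
$$(1-t)\rho^p(0)+t\rho^p(L)-\rho^p(tL)=t(1-t)L\int_0^1\big\{(\rho^p)'(tL+r(1-t)L)-(\rho^p)'(tL-rtL)\big\}\,dr.$$
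The two arguments differ by $rL$. By (3.5), the right side is at least $\frac k2t(1-t)L^p$. □

### 3.2 Perturbations in a thin tube

Let $\mathcal S$ be the space of traceless symmetric $m\times m$ matrices. Matrices carry the Hilbert–Schmidt product $A:B$ and its norm. For a separable Hilbert space $F$, set
$$H:=\mathbb R^m\times\mathcal S\times F,\qquad z=(x,S,y),\qquad z^\perp:=(S,y).$$

Choose a smooth function $f$ with $f(r)=r$ for $r\le3$, $f''(r)>0$ for $r>3$, and $f'\le1+\varepsilon/4$. In polar coordinates on $H$, let $g_0:=dr^2+f(r)^2g_{\mathbb S}$, where $g_{\mathbb S}$ is the metric of the unit sphere. Then
$$|dz|^2\le g_0\le(1+\varepsilon)|dz|^2,\qquad \operatorname{Hess}_{g_0}r^2\ge2g_0.$$
The sectional curvatures of $g_0$ lie between $-f''/f$ and $(1-f'^2)/f^2$. They are nonpositive, and are at most $-\kappa$ on $\{4\le|z|\le5\}$ for some $\kappa>0$ depending only on $f$.

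Fix a smooth radial function $\chi:H\to[0,1]$, equal to $1$ for $|z|\le2$ and to $0$ for $|z|\ge3$. For $\eta,\delta>0$, define
$$g_\eta:=g_0+\big\langle(e^{\eta\chi(z)S}-I)dx,dx\big\rangle,\qquad T_\delta:=\{|x|\le3/2,\ |z^\perp|\le4\delta\}.$$

**Definition 3.6** (Thin perturbation)**.** An *$(M,\delta)$-perturbation* is a smooth field $P$ of symmetric bilinear forms on $H$ that vanishes for $|z|\ge3$ and satisfies
$$\|P\|+\|DP\|\le M\delta\ \text{ on }H,\qquad \|D^2P\|\le M\ \text{ on }T_\delta,\qquad \|D^2P\|\le M\delta\ \text{ off }T_\delta.$$
The norms are those of multilinear maps.

**Theorem 3.7** (Thin perturbations are uniformly convex)**.** *There is $\eta_0=\eta_0(\varepsilon,m)>0$ with the following property. Let $\eta\in\,]0,\eta_0]$ and $M\ge1$. For all sufficiently small $\delta>0$, the space $(H,g_\eta+P)$ is an $\varepsilon$-target for every $(M,\delta)$-perturbation $P$.*

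*Proof.* Write $g=g_\eta+P$. We take $\eta$ small and require $M\delta\le\eta^2$, so that $T_\delta\subset\{|z|<2\}$. Implied constants will be independent of $\eta,M,\delta,P$ and $F$. On $\{|z|\le3\}$ we have $g=|dz|^2+O(\eta)$ in $C^1$, and elsewhere $g=g_0$. This gives (T1). In the first two steps, $\dim F<\infty$.

*Step 1: the time spent in the tube.* A unit speed geodesic $z(t)$ satisfies
$$g(\ddot z,e)=\tfrac12(D_eg)(\dot z,\dot z)-(D_{\dot z}g)(\dot z,e),\qquad e\in H.\tag{3.8}$$
Hence $\ddot z=O(\eta)$ when $|z|\le3$, and $(|z|^2)''\ge1$ everywhere. The times at which $|z|\le R$ therefore form an interval of length at most $3R$. While $|z|\le3$, we have $\dot z=v+O(\eta)$ for a fixed Euclidean unit vector $v=(v_x,v^\perp)$.

If $|v^\perp|\ge1/2$, then $\langle z^\perp,v^\perp\rangle'\ge1/8$ on that interval. The time spent in $T_\delta$ is then $O(\delta)$.

Otherwise $|v_x|\ge1/2$. Put $E:=v_x\otimes v_x-|v_x|^2I/m\in\mathcal S$, so that $|E|\le1$. On $\{|z|\le2\}$,
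$$g=|dz|^2+\eta\langle S\,dx,dx\rangle+O(\eta^2)\quad\text{in }C^1.$$
Taking $e=(0,E,0)$ in (3.8), we get on the corresponding time interval
$$(S:E)''=\frac\eta2\Big(1-\frac1m\Big)|v_x|^4+O(\eta^2)\ge\frac\eta{100}.$$
This is where $m\ge2$ is used. Since $|S:E|\le4\delta$ in $T_\delta$, the time spent there is $O(\sqrt{\delta/\eta})$.

On $\{|z|\le3\}$, the sectional curvatures are $O(\|D^2g\|+\|Dg\|^2)$. They are thus $O(M)$ in $T_\delta$ and $O(\eta)$ in the rest of this ball. Let $\sec_+(z)$ be the positive part of the largest sectional curvature at $z$. Choosing first $\eta_0$ and then $\delta$ small, we obtain along every geodesic
$$\int\sec_+(z(t))\,dt=O\big(\eta+M\sqrt{\delta/\eta}\big)\le\frac{1-\theta}{24+\kappa^{-1}}.\tag{3.9}$$

*Step 2: Jacobi fields.* Let $j=|J|$ be as in Proposition 3.1. As long as $j>0$, the Jacobi equation gives $j''\ge-\sec(J,\dot z)\,j$. If the ray misses $\{|z|\le3\}$, then $j$ is convex and (3.2) holds. Otherwise it lies in this ball during an interval $[a,b]\subset[0,+\infty[$ with $b-a\le9$.

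On $[0,a]$, the function $j$ is convex and increasing. We claim that
$$j(a)\le(15+\kappa^{-1})j'(a).$$
For $a\le15$ this follows from convexity. For $a>15$, the ray enters $\{|z|\le5\}$ at a time $s\in[a-15,a]$ and stays in $\{4\le|z|\le5\}$ during $[s,s+1]$. Then $j'(a)\ge j'(s+1)\ge\kappa j(s)$ and $j(a)\le j(s)+15j'(a)$, which proves the claim.

Set $L(t):=\max_{[0,t]}j'$. Before any positive zero of $j$, the claim gives $j\le(24+\kappa^{-1})L$ on $[a,b]$. Outside $[a,b]$, $\sec_+$ vanishes. Hence (3.9) implies
$$j'(t)\ge j'(s)-(1-\theta)L(t)\qquad(0\le s\le t).$$
Maximizing over $s$ gives $j'(t)\ge\theta L(t)>0$. So $j$ has no positive zero and (3.2) holds. Proposition 3.1 now applies.

*Step 3: infinite dimension.* Choose increasing finite dimensional subspaces $F_n\subset F$ with dense union. Let $\pi_n$ be the orthogonal projection onto $H_n:=\mathbb R^m\times\mathcal S\times F_n$. The choices above do not depend on $F$, so each $(H_n,g|_{H_n})$ is an $\varepsilon$-target. Its distance satisfies $d_n\ge d$. Projecting $C^1$ curves shows that
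$$d_n(\pi_nz,\pi_nz')\to d(z,z')\qquad(z,z'\in H).$$

Fix $z_0,z_1\in H$ and $t\in[0,1]$. Let $\gamma^n$ be the geodesic of $H_n$ from $\pi_nz_0$ to $\pi_nz_1$. The function
$$G(z):=(1-t)d^2(z_0,z)+td^2(z_1,z)-t(1-t)d^2(z_0,z_1)$$
is nonnegative, and its infimum is $0$ because $d$ is a length distance. Its analogue $G_n$ on $H_n$ is nonnegative and vanishes at $\gamma_t^n$. Applying (2.2) with $p=2$ along geodesics starting at $\gamma^n_t$ gives $G_n\ge\frac12d_n^2(\cdot,\gamma_t^n)$. Consequently,
$$\limsup_n d^2(z,\gamma_t^n)\le2G(z)\qquad(z\in H).$$
Thus $(\gamma_t^n)_n$ is Cauchy, and any zero of $G$ equals its limit $\gamma_t$. Since $d(\gamma_s,\gamma_t)\le|s-t|d(z_0,z_1)$, the curve $\gamma$ is the unique geodesic from $z_0$ to $z_1$. The inequalities in (T2) and (T3) pass to the limit, using $d\le d_n$ on their left sides. □

## 4 Non-existence of resolvents and harmonic maps

Dilating the domain and the target by the same factor preserves $\varepsilon$-targets and harmonic maps, and multiplies $\tau$ by a constant depending on $p$. In the remaining proofs we may therefore assume that $\overline U\subset\{|x|<1\}$.

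Let $\lambda>0$ be the first Dirichlet eigenvalue of $U$, and let $h$ be a corresponding eigenfunction, positive in $U$. Extend it to $h\in C_c^\infty(\{|x|<1\})$ and normalize it so that $|h|\le1$. Fix
$$0<\eta\le\min\{\eta_0,\ 1/48,\ \sqrt\lambda/8\}.$$
For small $\delta$, choose a smooth $\psi:H\to[0,1]$ that depends only on $|x|$ and $|z^\perp|$, vanishes off $T_\delta$, and satisfies
$$\psi=1\ \text{ on }\{|x|\le1,\ |z^\perp|\le3\delta\},\qquad \|D^i\psi\|=O(\delta^{-i})\quad(i=1,2).$$

Put $\iota(x):=(x,0,0)$ and $\mathcal E_g(u):=\int_U\sum_{i=1}^mg_u(\partial_iu,\partial_iu)\,dx$. Lemma 2.6 and Jensen's inequality give
$$\mathsf{Ch}(u)\ge|U|\Big(\frac{\mathcal E_g(u)}{m|U|}\Big)^{p/2}.\tag{4.1}$$

**Lemma 4.2** (Lower bound for the energy)**.** *Let $g=g_\eta+\langle Q(z)dx,dx\rangle$, where $Q$ is a continuous field of symmetric matrices with $|Q|\le1/8$. For $u=(x+\xi,S,y)\in\iota+W_0^{1,2}(U;H)$,*
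$$\mathcal E_g(u)-m|U|\ge\int_U\Big(\frac12|D\xi|^2+|DS|^2-\frac\lambda4|S|^2+|Dy|^2+\operatorname{tr}Q(u)+2Q(u):D\xi\Big)dx.$$
*In particular, for the metric $g_\eta$ we have $\mathsf{Ch}\ge|U|$ on $H^{1,p}_\iota$.*

*Proof.* Set $A:=e^{\eta\chi S}-I$. Then $\operatorname{tr}A\ge0$ and $|A|\le\min\{2\eta|S|,1/8\}$. Since $g_0\ge|dz|^2$, the integrand of $\mathcal E_g(u)$ is at least
$$m+\operatorname{tr}(A+Q)+2\operatorname{div}\xi+2(A+Q):D\xi+\tfrac34|D\xi|^2+|DS|^2+|Dy|^2.$$
Now use $\int_U\operatorname{div}\xi=0$ and
$$2A:D\xi\ge-4|A|^2-\tfrac14|D\xi|^2\ge-\tfrac\lambda4|S|^2-\tfrac14|D\xi|^2.$$
The last assertion follows from Poincaré's inequality and (4.1). □

**Theorem 4.3** (Non-existence)**.** *Let $\tau_0>0$. There are an infinite dimensional $\varepsilon$-target $Y$ and a smooth embedding $\phi:\overline U\to Y$ with the following properties.*

1. *$\mathcal H_p(\phi)=\emptyset$ for every $p\ge2$.*
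2. *With boundary values $\phi$, the set $\mathcal J_\tau(\phi)$ is empty whenever $p>2$ and $\tau>0$, and whenever $p=2$ and $\tau\ge\tau_0$.*
3. *If $U$ is a disc in $\mathbb R^2$, the area $\int_U\sqrt{\det u^*g}\,dx$ has no minimizer among the $W^{1,2}$-maps whose trace is a weakly monotone parametrization of $\phi(\partial U)$.*

*Proof.* Take $F=\ell^2$ with its basis $(e_n)_{n\ge1}$, and set
$$\phi:=\iota,\qquad K:=\lambda+1+\tau_0^{-1},\qquad \beta(y):=\sum_{n\ge1}2^{-n}y_n^2,$$
$$g:=g_\eta-K\psi(z)|y|^2|dx|^2+\delta\chi(z)\beta(y)|dz|^2.$$
The difference $g-g_\eta$ is an $(M,\delta)$-perturbation with $M$ independent of $\delta$. By Theorem 3.7, we can fix $\delta$ so that $Y=(H,g)$ is an $\varepsilon$-target. Let $\mathcal F$ be either $\mathsf{Ch}$ or one of the functionals $\mathcal F_\tau$ in (2).

We first show that $\inf\mathcal F<|U|$. For $s\in\,]0,\delta]$, let $u_{s,n}(x):=(x,0,sh(x)e_n)$. Then
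$$\lim_{n\to\infty}\mathsf{Ch}(u_{s,n})=\int_U\big(1+s^2(|\nabla h|^2-Kh^2)\big)^{p/2}dx=|U|-\frac p2(K-\lambda)s^2\int_Uh^2\,dx+O(s^4).$$
Moreover $d(u_{s,n},\phi)\le\sqrt2\,sh$. So the second term of (2.5) is $O(s^p)$ uniformly in $n$, and for $p=2$ it is at most $\tau^{-1}s^2\int_Uh^2dx$. Taking $s$ small and then $n$ large proves the assertion.

Next, consider the shift $\Theta(x,S,y):=(x,S,(0,y_1,y_2,\dots))$. It preserves $|y|$ and halves $\beta$. Hence
$$\Theta^*g=g-\frac\delta2\chi\beta\,|dz|^2\le\Big(1-\frac\delta4\chi\beta\Big)g.\tag{4.4}$$
In particular, $\Theta$ is $1$-Lipschitz. Since $\Theta\circ\phi=\phi$, composition with $\Theta$ preserves the boundary condition and does not increase $d_{L^p}(\cdot,\phi)$.

Suppose that $u$ minimizes $\mathcal F$. Comparing $u$ with $\Theta\circ u$ in (4.4), we see that at almost every point either $Du=0$ or $(\chi\beta)(u)=0$. Where $\chi\beta$ vanishes, so does $\psi|y|^2$, because $\chi=1$ on $T_\delta$ and $\beta$ vanishes only at $0$. Therefore $u^*g=u^*g_\eta$ a.e. Lemma 4.2 gives $\mathcal F(u)\ge|U|$, a contradiction. This proves (1) and (2).

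For (3), the area is at most $\int_U\|Du\|_g^2dx$. So its infimum is less than $|U|$. Suppose that $u$ attains it. By (4.4), at almost every point either $Du$ has rank less than two or $(\chi\beta)(u)=0$. Thus $u$ has the same area for $g$ and for $g_\eta$.

Let $u_1$ be the $\mathbb R^2$-component of $u$. Since $g_\eta\ge\langle e^{\eta\chi S}dx,dx\rangle$ and $\det e^{\eta\chi S}=1$, the area is at least $|\int_U\det Du_1\,dx|$. This integral depends only on the trace of $u_1$, which is a map $\partial U\to\partial U$ of degree $\pm1$. The degree formula for its harmonic extension gives the value $\pm|U|$. This is again a contradiction. □

**Remark 4.5.**

(1) By Theorem 4.3(3) and [3, Theorem 1.2], a complete uniformly convex space need not be a $1$-Lipschitz retract of any of its ultra-completions.

(2) Theorem 4.3 cannot hold for a finite dimensional $\varepsilon$-target, by the end of Section 2. Its assertion (1) also fails for $m=1$, where a geodesic solves the Dirichlet problem.

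## 5 Prescribed sets of $p$-harmonic maps

We now choose the perturbation so that all minimizers can be computed. Let $F\ne\{0\}$, and set
$$B(x):=\nabla h\otimes\nabla h,\qquad \sigma(z):=|y|^2-\delta^2h(x)^2,\qquad a(\sigma):=-\frac\lambda m\sigma+(4\lambda^2+1)\sigma^2,$$
$$Q:=\psi\cdot\big(-\delta^2B+a(\sigma)I\big),\qquad g_*:=g_\eta+\langle Q\,dx,dx\rangle.$$
On $T_\delta$ we have $\|D^i\sigma\|=O(\delta^{2-i})$ for $i=0,1,2$. Hence $g_*-g_\eta$ is an $(M,\delta)$-perturbation with $M$ independent of $\delta$. For a unit vector $\omega\in F$, define
$$u_\omega(x):=(x,0,\delta h(x)\omega).$$

**Proposition 5.1** (A sphere of minimizers)**.** *Let $\delta$ be sufficiently small. Then each $u_\omega^*g_*$ is the Euclidean metric of $U$. For every $p\ge2$, the minimum of $\mathsf{Ch}$ on $H^{1,p}_\iota(U,(H,g_*))$ is $|U|$, and it is attained exactly at the maps $u_\omega$.*

*Proof.* Along $u_\omega$ we have $S=0$, $\sigma=0$ and $\psi=1$. So $u_\omega^*g_*=I-\delta^2B+\delta^2B=I$ and $\mathsf{Ch}(u_\omega)=|U|$.

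For the lower bound, put
$$R:=Q+\delta^2B=(1-\psi)\delta^2B+\psi\,a(\sigma)I.$$
For small $\delta$ we have $|a(\sigma)|\le2\lambda|\sigma|/m$ on $T_\delta$, and $4\delta^2|\nabla h|^2\le1$. Convexity of the squared norm gives
$$4|R|^2\le(1-\psi)\delta^2|\nabla h|^2+8\lambda^2\psi\sigma^2.$$
It follows that $\operatorname{tr}R-4|R|^2\ge-\lambda\psi\sigma+\psi\sigma^2$.

Where $\psi<1$, either $h(x)=0$ or $|z^\perp|>3\delta$. In both cases $\sigma+\frac14|S|^2\ge\frac18|z^\perp|^2$. Therefore, on all of $H$,
$$\operatorname{tr}R-4|R|^2\ge-\lambda\sigma-\frac\lambda4|S|^2+V,\qquad V:=\psi\sigma^2+\frac\lambda8(1-\psi)|z^\perp|^2\ge0.\tag{5.2}$$

Let $u=(x+\xi,S,y)\in\iota+W_0^{1,2}(U;H)$, and set $W:=\lambda h^2-|\nabla h|^2$. Using $2R:D\xi\ge-4|R|^2-\frac14|D\xi|^2$ and (5.2), we get
$$\begin{aligned}\operatorname{tr}Q(u)+2Q(u):D\xi\ge{}&-\tfrac14|D\xi|^2-\lambda|y|^2-\tfrac\lambda4|S|^2+V(u)\\&+\delta^2\{W(x+\xi)-2B(x+\xi):D\xi\}.\end{aligned}$$
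The functions $W$ and $B$ are smooth with compact support. So the expression in braces equals
$$W(x)+\nabla W(x)\cdot\xi-2B(x):D\xi+O(|\xi|^2+|\xi||D\xi|).$$
The eigenvalue equation gives $\int_UW\,dx=0$ and $\nabla W+2\operatorname{div}B=0$ in $U$. Hence the first three terms have total integral zero. By Poincaré's inequality, the integral of the remainder is $O(\int_U|D\xi|^2dx)$, with a constant independent of $\delta$.

For small $\delta$, Lemma 4.2 and Poincaré's inequality now yield
$$\mathcal E_{g_*}(u)-m|U|\ge\int_U\Big(\frac18|D\xi|^2+\frac12|DS|^2+V(u)\Big)dx+\int_U\big(|Dy|^2-\lambda|y|^2\big)dx.\tag{5.3}$$
Both integrals are nonnegative. Thus $\mathsf{Ch}\ge|U|$ by (4.1).

If $\mathsf{Ch}(u)=|U|$, both integrals vanish. Then $\xi=0$, $S=0$ and $V(u)=0$. Since the first eigenvalue is simple, $y=h\zeta$ for a constant $\zeta\in F$. Near $\partial U$ we have $\psi(u)=1$, so $V(u)=0$ forces $|\zeta|=\delta$. □

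Call a smooth function $\beta:F\to[0,+\infty[$ *admissible* if $\|\beta\|_{C^2}\le\delta$, and set
$$g^\beta:=g_*+\chi(z)\beta(y)|dz|^2.$$
The differences $g^\beta-g_\eta$ are $(M,\delta)$-perturbations with $M$ independent of $\delta$ and $\beta$. From now on we fix $\delta$ so that Proposition 5.1 holds and all the spaces $(H,g^\beta)$ are $\varepsilon$-targets.

If $Z$ is a nonempty closed subset of the unit sphere of $F$, the cone $C(Z):=\{t\omega\mid t\ge0,\ \omega\in Z\}$ is closed. It is the zero set of a smooth function $\beta_Z\ge0$ with bounded derivatives of every order, including order zero. To obtain one, write the complement as a countable union of open balls and add bump functions with rapidly decreasing weights.

**Corollary 5.4.** *Let $\beta$ be admissible with zero set $C(Z)$, where $Z$ is as above. For the metric $g^\beta$ and every $p\ge2$, the minimal energy on $H^{1,p}_\iota$ is $|U|$ and $\mathcal H_p(\iota)=\{u_\omega\mid\omega\in Z\}$.*

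*Proof.* Passing from $g_*$ to $g^\beta$ does not decrease the energy of any map. It leaves the energy of $u_\omega$ unchanged exactly when $\omega\in Z$. Apply Proposition 5.1. □

**Theorem 5.5** (Every Polish space occurs)**.** *For every Polish space $X$ there are an $\varepsilon$-target $Y$ and a smooth map $\phi:\overline U\to Y$ such that $\mathcal H_p(\phi)$ is the same set for all $p\ge2$ and is homeomorphic to $X$ in the $L^p$-topology. If $X$ is a nonempty compact subset of a Euclidean space, $Y$ can be taken finite dimensional.*

*Proof.* Theorem 4.3 covers $X=\emptyset$. The map $\omega\mapsto u_\omega$ is bi-Lipschitz into $L^p$. By Corollary 5.4, it therefore suffices to embed $X$ as a closed subset of the unit sphere of some $F$. For a compact subset of $\mathbb R^n$, use stereographic projection.

In general, $X$ is homeomorphic to a closed subset of $\mathbb R^{\mathbb N}$ [5, Theorem 4.17]. The map
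$$(t_n)_{n\ge1}\mapsto\big(2^{-n/2}\mathbf 1_{[t_n,t_n+1]}\big)_{n\ge1}$$
takes values in the unit sphere of $F=\ell^2(L^2(\mathbb R))$. It is isometric for the distance $(2\sum_n2^{-n}\min\{|t_n-t_n'|,1\})^{1/2}$, which is complete and induces the product topology. Hence it is a closed embedding. □

**Remark 5.6.** For any $\varepsilon$-target, $\mathcal H_p(\phi)$ is closed in the separable complete space $L^p(U,Y)$, by Lemma 2.6 and weak compactness. So Theorem 5.5 lists all the topological types that can occur. Under Busemann's condition, $\mathcal H_p(\phi)$ is nonempty and geodesically convex [8, Lemmas 5.9, 5.19 and Theorem 5.22].

## 6 Divergent resolvent flows

**Theorem 6.1** (A bounded resolvent flow without limit)**.** *Fix $p\ge2$. There are a finite dimensional $\varepsilon$-target $Y$ and a smooth map $\phi:\overline U\to Y$ such that, with boundary values $\phi$, the following hold.*

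1. *The sets $\mathcal H_p(\phi)$ and $\mathcal J_\tau(\phi)$, $\tau>0$, are nonempty, and $\bigcup_{\tau>0}\mathcal J_\tau(\phi)$ is bounded in $L^p$.*
2. *There are $c>0$ and $\tau_j\to\infty$ such that $d_{L^p}(u,v)\ge c$ for all $j$, all $u\in\mathcal J_{\tau_j}(\phi)$ and all $v\in\mathcal J_{\tau_{j+1}}(\phi)$.*

*In particular, no selection $J_\tau(\phi)\in\mathcal J_\tau(\phi)$ converges in $L^p$ as $\tau\to\infty$.*

*Proof.* Take $F=\mathbb R^2$, and identify an angle $s$ with the vector $(\cos s,\sin s)$. Write $v_s$ for the corresponding map $u_\omega$. Put $\phi:=v_0$, which has the same boundary values as $\iota$. We shall arrange that two disjoint arcs take turns in containing the harmonic maps nearest to $\phi$.

*Step 1: two competing arcs.* We construct admissible functions $0=\beta_0\le\beta_1\le\cdots$ and two decreasing sequences of compact intervals $I_j^+$ and $I_j^-$. Let $D_j(s):=d_{L^p}(v_s,v_0)$, computed for $g^{\beta_j}$. This is continuous in $s$. Put $(I_j,I_j'):=(I_j^+,I_j^-)$ for even $j$, and $(I_j,I_j'):=(I_j^-,I_j^+)$ for odd $j$. We require:

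- **(a)** $D_j(I_j)\cap D_j(I_j')$ has nonempty interior;
- **(b)** for $j\ge1$, the zero set of $\beta_j$ is $C(I_j\cup I_j')$;
- **(c)** for $j\ge1$, $\min_{I_j}D_j<\min_{I_j'}D_j$.

By reflection symmetry, $D_0$ is even. Choose $s_0\in\,]0,\pi/2[$ with $D_0(s_0)<D_0(\pi/2)$, and set $I_0^\pm:=\pm[s_0,\pi/2]$. Then (a) holds.

Given stage $j-1$, choose $r_1<r_2<r_3$ in the intersection appearing in (a). By the intermediate value theorem, there are compact intervals $I_j^\pm\subset I_{j-1}^\pm$ with
$$D_{j-1}(I_j)=[r_1,r_3],\qquad D_{j-1}(I_j')=[r_2,r_3].$$
Set $\beta_j:=\beta_{j-1}+b_j\beta_{I_j\cup I_j'}$. As $b_j\downarrow0$, $D_j$ tends uniformly to $D_{j-1}$. So (a)–(c) hold for every sufficiently small $b_j>0$. Step 3 imposes a further smallness condition, which also ensures admissibility.

*Step 2: resolvents approach the nearer arc.* Suppose that stage $j\ge1$ is complete. We claim that there are $\tau_j\ge j$ and $\epsilon_j>0$ with the following property:

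- **(d)** if $\beta$ is admissible and $g^{\beta_j}\le g^\beta\le(1+\epsilon_j)g^{\beta_j}$, then every element of $\mathcal J_{\tau_j}(v_0)$ for $g^\beta$ lies within $1/j$ of $\{v_s\mid s\in I_j\}$ in the norm of $L^p(U;H)$.

Otherwise, for every integer $n\ge j$, property (d) fails for the pair $(n,n^{-p})$. Let $w_n$ be a resolvent witnessing the failure, and let $s_*$ minimize $D_j$ on $I_j$. Compare $w_n$ with $v_{s_*}$, and compute all quantities for $g^{\beta_j}$. We obtain
$$\mathcal F_n(w_n)\le(1+n^{-p})^{p/2}\mathcal F_n(v_{s_*})=|U|+\frac{D_j(s_*)^p}{pn^{p-1}}+O(n^{-p}).$$
Since $\mathsf{Ch}\ge|U|$, it follows that
$$\mathsf{Ch}(w_n)\to|U|,\qquad \limsup_nd_{L^p}(w_n,v_0)\le D_j(s_*).$$
By Rellich's theorem and Corollary 5.4, a subsequence converges in $L^p$ to some $v_s$ with $s\in I_j\cup I_j'$ and $D_j(s)\le D_j(s_*)$. Property (c) forces $s\in I_j$. This contradicts the choice of $w_n$.

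*Step 3: the limit metric.* Carry out Steps 1 and 2 alternately, taking $b_j$ so small that
$$\|\beta_j-\beta_{j-1}\|_{C^{j+1}}\le2^{-j}\min\{\delta,\epsilon_1,\dots,\epsilon_{j-1}\}.$$
Then $\beta:=\lim_j\beta_j$ is smooth and admissible, and $0\le\beta-\beta_j\le\epsilon_j/2$ for $j\ge1$. Since $|dz|^2\le2g^{\beta_j}$, property (d) applies to $Y:=(H,g^\beta)$ for every $j$. The two compact sets $\{v_s\mid s\in I_0^\pm\}$ are disjoint. After discarding finitely many indices, we obtain (2).

Resolvents exist because $Y$ is finite dimensional. For $s\in\bigcap_jI_j^+$, the map $v_s$ has energy $|U|$ in $Y$ and is therefore harmonic. Comparison with $v_s$ in (2.5) gives $d_{L^p}(u,\phi)\le d_{L^p}(v_s,\phi)$ for all $\tau>0$ and $u\in\mathcal J_\tau(\phi)$. This proves (1). □

We can now say exactly when Busemann's condition may be removed from the existence and convergence theory.

**Corollary 6.2** (Uniform convexity suffices only for $p=k=2$)**.** *Fix $U$ as in Section 2, $p\ge2$ and $k\in\,]0,c_p]$. Consider the following assertions, each for all complete $p$-uniformly convex spaces $Y$ with parameter $k$, all $\phi:U\to Y$ of finite energy and all $u_0\in L^p(U,Y)$.*

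1. *$\mathcal H_p(\phi)$ is nonempty.*
2. *$\mathcal J_\tau(u_0)$ is nonempty for every $\tau>0$.*
3. *If the sets $\mathcal J_\tau(u_0)$ are nonempty and uniformly bounded, then some selection converges in $L^p$ as $\tau\to\infty$.*

*Each of these assertions is true if and only if $p=k=2$.*

*Proof.* If $p=k=2$, then $Y$ is a complete CAT(0)-space and satisfies Busemann's condition. Poincaré's inequality holds on $W_0^{1,2}(U)$, so all three assertions follow from [8, Theorem 5.22], recalled in the introduction.

In every other case $k<2$. For $\varepsilon\le\min\{1/2,2-k\}$, each $\varepsilon$-target is $p$-uniformly convex with parameter $k$. Theorem 4.3 disproves (1) and (2), and Theorem 6.1 disproves (3). □
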